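\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\ \ }
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\ }
\newcommand{\topic}[1]{\bigskip\noindent{\Large #1}\medskip}

\begin{document}

\begin{center}
{\LARGE Generalized Support Vector Machines and the Cost of Replacing a Variational Inequality by Convex Minimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\rule{\textwidth}{0.4pt}

\noindent\textit{Abstract:}\ \ A generalized support vector machine defines its classifier by a variational inequality with a strongly monotone Lipschitz operator $F$ on $\R^d$. We ask whether the same classifier can be obtained by minimizing convex losses. We allow arbitrary convex losses, arbitrary decoding and any adaptive sequence of minimizations, and we count only the total number of variables. For continuously differentiable $F$ there is a dichotomy. If $F$ is a gradient, then $d$ variables give the classifier exactly. If it is not, then finding the separating hyperplane within an angle $\varepsilon$ requires $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ variables, even in the plane. The classical fixed point iteration uses $O(\log(1/\varepsilon))$ variables. Up to the double logarithm, it is therefore optimal among all reductions to convex loss minimization.

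\noindent\rule{\textwidth}{0.4pt}

\section{Support Vector Machine}

The support vector machine (SVM) \cite{CV} chooses a hyperplane by minimizing a convex regularizer plus a sum of convex losses, one for each example. Its optimality condition is a variational inequality. Qi, Silvestrov and Nazir \cite{QSN} introduced a generalized support vector machine (GSVM) and presented it both as a minimization problem and as a variational inequality. Their existence theorem assumes only that the operator is Lipschitz and strongly monotone, and such an operator need not be a gradient. Monotone variational inequalities have also been used to fit other models \cite{JN,XCX}.

Wherever \cite{QSN} compares the two machines, they return the same classifier. Is the variational inequality really more general than minimization? The absence of a potential for the operator does not settle this. One could change the losses, add variables, apply a nonlinear map to the minimizer, or solve several problems in succession.

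In this paper we allow all of these devices and show that they do not suffice. For every continuously differentiable, strongly monotone Lipschitz operator that is not a gradient, the best accuracy that convex minimizations with $k$ variables in total can guarantee lies between
\begin{equation*}
e^{-O(k\log k)}\quad\text{and}\quad e^{-\Omega(k)}
\end{equation*}
(Theorem 2.11). For a gradient the error is zero once $k\geq d$. The lower bound places no smoothness or conditioning assumption on the losses, and no assumption at all on the decoding.

The closest earlier work concerns the number of variables that one loss needs in order to determine a statistic exactly, known as elicitation complexity \cite{FK} or convex calibration dimension \cite{RA}. The general lower bounds for convex losses \cite{RA,FFW} come from affine subspaces on which a minimizer stays optimal. We use these subspaces too. Alone they cannot give more than $d$ for a statistic defined by $d$ equations that are affine in the data. Symmetry of Hessians is a known obstruction to integrating estimating equations into a loss \cite{FZ,DFZ}. Jia \cite{Jia} recently proved an unbounded gap between equations and losses: under regularity assumptions, a loss whose minimizer determines the $j$-th central moment needs $j$ variables.

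That gap disappears under either adaptivity or approximation. Two successive one-variable minimizations compute any central moment. For bounded $y$ and small $\delta$, the single loss $(u-y)^2+\delta(v-(y-u)^j)^2$ is convex on a box and computes it up to $O(\delta)$. Our lower bound holds when adaptivity and approximation are both allowed. It does not follow from oracle lower bounds \cite{NY}, because one step of our model solves a whole convex problem exactly. Gap functions \cite{Fu} do turn a variational inequality into a minimization problem, but they are not sums of losses over the examples.

\medskip
We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $t_+=\max(t,0)$. The quarter turn of the plane is $J(x_1,x_2)=(-x_2,x_1)$.

\topic{Linear Classifiers}

\noindent A vector $w\in\R^d$ classifies a point $x$ by the sign of $\ip{w}{x}$. We record an example $(x_i,y_i)$, $y_i\in\{-1,1\}$, as $z_i=y_ix_i$.

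\head{Definition 1.1.} For data $z_1,\dots,z_n\in\R^d$ and weights $c\in(0,\infty)^n$, put
\begin{equation*}
H_c(w)=\sum_{i=1}^n c_i\,(1-\ip{w}{z_i})_+ .
\end{equation*}
The soft margin SVM minimizes $\frac12|w|^2+H_c(w)$.

\medskip
The weights describe a distribution on the data, multiplied by the usual penalty constant. The next definition says what we mean by a reduction to convex loss minimization.

\head{Definition 1.2.} Fix $z_1,\dots,z_n$. A \textit{stage} with $l\geq1$ variables consists of a convex set $X\subseteq\R^l$ and convex functions $\ell_0,\dots,\ell_n:X\to\R$ such that
\begin{equation}
\ell_0(v)+\sum_{i=1}^n c_i\,\ell_i(v) \tag{1.1}
\end{equation}
attains its minimum on $X$ for every $c\in(0,\infty)^n$. The answer of the stage is an arbitrary minimizer.

A \textit{convex scheme with $k$ variables} is a deterministic rule which, given the answers so far, either chooses another stage or stops and outputs a vector. In every run, the stages have at most $k$ variables in total.

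\medskip
A scheme may be tailored to the points $z_i$, and it learns about $c$ only through the answers. Every linear function of $c$ is the answer of a stage with one variable. So the model contains gradient evaluations, as well as proximal steps and surrogate losses of any form.

\section{Generalized Support Vector Machines}

\noindent Throughout, $F:\R^d\to\R^d$ is continuously differentiable, $L$-Lipschitz and $\alpha$-strongly monotone with $\alpha>0$. The last condition means that $\ip{F(w)-F(v)}{w-v}\geq\alpha|w-v|^2$. The rows of the weight matrix in \cite{QSN} all solve the same problem, so we keep one row. We use a soft margin and no separate bias.

\head{Definition 2.1.} The GSVM classifier $w(c)$ is the solution $w$ of
\begin{equation}
\ip{F(w)}{v-w}+H_c(v)-H_c(w)\geq0\quad\text{for all }v\in\R^d. \tag{2.1}
\end{equation}
The \textit{error} of a convex scheme is the least $\varepsilon$ such that its output $\hat w$ satisfies
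\begin{equation*}
\operatorname{dist}(w(c),\R\hat w)\leq\varepsilon\,|w(c)|
\end{equation*}
for all weights and all runs. Let $E_F(k)$ be the supremum, over finite data sets, of the infimum of the errors of convex schemes with $k$ variables.

\medskip
Thus only the hyperplane has to be found, and the error is the sine of the angle by which it is missed.

\head{Example 2.2.} Let $F=\nabla G$. Then $G$ is strongly convex, and (2.1) says that $w$ minimizes $G+H_c$. This is one stage with $d$ variables, so $E_F(k)=0$ for $k\geq d$. The SVM is the case $F(w)=w$. $\square$

\medskip
The upper bound is the standard contraction argument, used for projections in \cite[Theorem 2.10]{QSN}.

\head{Proposition 2.3.} Problem (2.1) has a unique solution. For $k\geq d$ we have $E_F(k)\leq\theta^{\lfloor k/d\rfloor}$, where $\theta=\sqrt{1-\alpha^2/L^2}$.

\head{Proof.} Put $t=\alpha/L^2$, and let $T(w)$ be the minimizer of
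\begin{equation}
\tfrac12|v-w+tF(w)|^2+tH_c(v). \tag{2.2}
\end{equation}
The fixed points of $T$ are the solutions of (2.1). The map $I-tF$ is $\theta$-Lipschitz and proximal maps are nonexpansive, so $T$ is a $\theta$-contraction. Hence $|T^j(0)-w(c)|\leq\theta^j|w(c)|$. Each application of $T$ is a stage with $d$ variables. $\square$

\bigskip
The lower bound is proved as follows. We build weights that perturb (2.1) at $6k$ different scales. The negative optimal value of a stage is a convex function of the weights. At each scale we follow its subgradients around a closed loop. Because $F$ rotates, the increments along the loop, after a correction, average to a measurement of the data at that scale. Any one corrected increment can be made almost constant by shrinking the set of weights. After $6k$ rounds there are too many independent, almost constant functionals for a scheme with $k$ variables.

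The rotation enters through the following fact about planar convex functions.

\head{Proposition 2.4.} There is an absolute constant $\omega>0$ with the following property. Let $\Phi:\R^2\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$ and $1\leq\min_{|x|=1}\Phi(x)\leq2$. Let $x(\gamma)$ minimize $\Phi(x)+\frac12|x-\gamma|^2$, and put $\xi(\gamma)=\gamma-x(\gamma)$. Then, along the positively oriented circle $|\gamma|=4$,
\begin{equation*}
\oint\ip{x}{d\xi}=0\quad\text{and}\quad\oint\ip{Jx}{d\xi}\geq\omega .
\end{equation*}

\head{Proof.} The proximal map $x(\cdot)$ is $1$-Lipschitz and is the gradient of a convex function \cite{Mo}. Also $x(0)=0$. The first identity holds because $\ip{x}{d\gamma}$ and $\ip{x}{dx}$ are exact. We claim that
\begin{equation}
\max_{|\gamma|=4}|x(\gamma)|\geq\tfrac13\quad\text{and}\quad\max_{|\gamma|=4}|\xi(\gamma)|\geq1. \tag{2.3}
\end{equation}
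Take a unit vector $x'$ with $\Phi(x')\leq2$, and let $\gamma=4x'$. Comparison with $x'$ gives $|x-\gamma|^2\leq13$, so $|x|\geq4-\sqrt{13}>\frac13$. If $|x|<1$, then $|\xi|>3$. If $|x|\geq1$, then convexity and $\xi\in\partial\Phi(x)$ give $|x|\leq\Phi(x)\leq\ip{\xi}{x}$, so $|\xi|\geq1$. This proves (2.3).

Consider all $1$-Lipschitz gradients of convex functions that vanish at $0$ and satisfy (2.3). They form a compact set under locally uniform convergence, and $\oint\ip{Jx}{d\xi}$ is continuous on this set. So it suffices to show that the integral is positive for each of them. Almost everywhere, $Dx$ is symmetric with eigenvalues $\mu_1,\mu_2\in[0,1]$. Green's formula, which extends to Lipschitz maps by mollification, gives
\begin{align*}
\oint\ip{Jx}{d\xi}&=\int_{|\gamma|<4}(\operatorname{tr}Dx-2\det Dx)\,d\gamma\\
&=\int_{|\gamma|<4}\bigl(\mu_1(1-\mu_2)+\mu_2(1-\mu_1)\bigr)\,d\gamma\ \geq\ 0 .
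\end{align*}
If the integral vanishes, then $Dx\in\{0,I\}$ almost everywhere in the disc. Then $x$ satisfies the Cauchy--Riemann equations weakly, so it is holomorphic, and its derivative is constant. Hence $x\equiv0$ or $x\equiv\gamma$ on the disc, contrary to (2.3). $\square$

\topic{A Family of Weights}

\noindent From now on $F$ is not a gradient. Then $A=DF(w_1)$ is not symmetric for some $w_1$. Let $A_s=(A+A^T)/2$. Choose $\Lambda>0$ so large that $\frac{\Lambda}{2}I-A_s$ is positive definite and $K=(A-A_s)/\Lambda$ has norm at most $1$.

Since $K$ is skew and nonzero, there are orthonormal vectors $b_1,b_2$ and $\kappa\in(0,1]$ with $Kb_1=\kappa b_2$ and $Kb_2=-\kappa b_1$. Put $\Pi w=(\ip{b_1}{w},\ip{b_2}{w})$. Diagonalizing the positive definite matrix $\Lambda I-A_s-\frac{\Lambda}{2}\Pi^T\Pi$, we obtain unit vectors $b_3,\dots,b_{d+2}$ with
\begin{equation*}
\Lambda I-A_s=\sum_{i=1}^{d+2}\mu_i\,b_ib_i^T,\qquad\mu_i>0,\qquad\mu_1=\mu_2=\Lambda/2 .
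\end{equation*}
Let $\sigma=\min\{1/20,\ \kappa\omega/4000\}$. Near $w_1$, choose a closed ball $U$ on which $\|DF-A\|\leq\sigma\Lambda$ and no $\ip{b_i}{w}$ vanishes. Call its centre $w_0$ and its radius $4\rho_0$.

Let $k\geq1$, and let $\beta$ be a large integer. Put
\begin{equation}
\begin{gathered}
m=6k,\qquad a=\frac{\sigma}{2\sqrt m},\qquad R=\frac1{\beta k},\qquad M=R^{-18},\\
r_j=R^2\rho_{j-1},\qquad\rho_j=M^{-3}r_j=R^{56j}\rho_0\qquad(1\leq j\leq m).
\end{gathered}\tag{2.4}
\end{equation}
The letter $C$ denotes constants that depend only on $F$, and not on $k$ or $\beta$. We shall need $R$, and also $1/\beta$, to be smaller than finitely many positive constants of this kind. We fix $\beta$, depending only on $F$, so that this holds.

Let $s_j=16r_j$. Let $\chi_j$ be the odd function equal to $t$ on $[0,s_j]$, to $2s_j-t$ on $[s_j,2s_j]$, and to $0$ beyond $2s_j$. The \textit{fields of level $j$} are the planar vector fields
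\begin{equation*}
u\mapsto(a\chi_j(u_1-t),0)\quad\text{and}\quad u\mapsto(0,a\chi_j(u_2-t)),
\end{equation*}
where $t\in s_j\mathbb Z$ and $|t|\leq\max_U|w|+s_j$. List the fields of levels $1,\dots,m$ together with the constant field $(\rho_0,0)$, and let $N$ be their number. For $q\in\R^N$, let $V_q$ be their linear combination with coefficients $q$. Define $P_u:\R^N\to\R^2$ by $P_uq=V_q(u)$. Let $B$ be the closed unit ball of $\R^N$.

A real number lies in at most four of the intervals $(t-2s_j,t+2s_j)$ of each level. By the Cauchy--Schwarz inequality, $V_q$ is $\sigma|q|$-Lipschitz and $|V_q|\leq2\rho_0|q|$. In particular,
\begin{equation}
\|P_u-P_{u'}\|\leq|u-u'|. \tag{2.5}
\end{equation}
For $u\in\Pi U$, let $e=e(j,u)\in\R^N$ be the sum of the two basis vectors of level $j$ whose grid points are nearest to the respective coordinates of $u$. Then
\begin{equation}
V_e(u')-V_e(u)=a(u'-u)\quad\text{whenever }|u'-u|\leq8r_j. \tag{2.6}
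\end{equation}

\head{Proposition 2.5.} There is a map $u:B\to\Pi U$ with the following properties.

\begin{enumerate}
\item[(i)] For $p,p'\in B$ and $y=P_{u(p')}(p-p')$,
\begin{equation}
|u(p)-u(p')+(I+\kappa J)^{-1}y|\leq4\sigma|y|, \tag{2.7}
\end{equation}
and consequently
\begin{equation}
\tfrac12|y|\leq|u(p)-u(p')|\leq2|y|. \tag{2.8}
\end{equation}
\item[(ii)] There are data $z_1,\dots,z_n$ and an affine map $p\mapsto c(p)$ such that, for all $p\in B$, the weights $c_i(p)$ are positive, $\sum_ic_i(p)|z_i|\leq C$, and $|\Pi w(c(p))-u(p)|\leq\rho_m/8$.
\end{enumerate}

\head{Proof.} We have $V_p=\nabla W_p$, where $W_p$ is linear in $p$ and is the sum of a function of $u_1$ and a function of $u_2$. Put
\begin{equation*}
G_p(w)=\frac12\sum_{i=1}^{d+2}\mu_i\ip{b_i}{w-w_0}^2-\ip{F(w_0)}{w}+\Lambda W_p(\Pi w).
\end{equation*}
Then
\begin{equation*}
\Lambda^{-1}(F+\nabla G_p)(w)=(I+K)(w-w_0)+\Theta(w)+\Pi^TV_p(\Pi w),
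\end{equation*}
where $\Theta$ is $\sigma$-Lipschitz on $U$ and $\Theta(w_0)=0$. Since $\|(I+K)^{-1}\|\leq1$, the map
\begin{equation*}
w\mapsto w_0-(I+K)^{-1}\bigl(\Theta(w)+\Pi^TV_p(\Pi w)\bigr)
\end{equation*}
is a $2\sigma$-contraction of $U$ into its interior. Let $w_p$ be its fixed point, and put $u(p)=\Pi w_p$. Subtracting the equations for $p$ and $p'$ gives
\begin{equation*}
|w_p-w_{p'}+(I+K)^{-1}\Pi^Ty|\leq2\sigma|w_p-w_{p'}| .
\end{equation*}
Hence $|w_p-w_{p'}|\leq2|y|$, and applying $\Pi$ gives (2.7). Since $|(I+\kappa J)^{-1}y|=|y|/\sqrt{1+\kappa^2}$ and $4\sigma\leq1/5$, we get (2.8).

For (ii), note that $G_p$ is a linear function plus $d+2$ functions of the single variables $\ip{b_i}{w}$. Their second derivatives lie in $[\mu_i/2,2\mu_i]$. Replace each by its piecewise linear interpolant on a grid of mesh at most $\delta$ in the range of $\ip{b_i}{\cdot}$ on $U$. This range does not contain $0$. The slope jumps are positive and affine in $p$, and their sum is at most $C$.

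Up to an affine function, a jump of size $h$ at $\ip{b_i}{w}=t$ is the hinge loss of the example $b_i/t$ with weight $h|t|$. The remaining linear part is bounded by $C$ and is affine in $p$. We produce it with small multiples of the coordinate vectors and of their negatives, whose hinge losses are affine on $U$. Their weights can be taken positive, bounded and affine in $p$.

So $H_{c(p)}$ agrees on $U$ with the interpolated $G_p$ up to a constant, and $\sum_ic_i(p)|z_i|\leq C$. The set $F(w_p)+\partial H_{c(p)}(w_p)$ contains a vector of length at most $C\delta$. Strong monotonicity gives $|w(c(p))-w_p|\leq C\delta/\alpha$. Take $\delta$ small. $\square$

\topic{Convex Schemes on This Family}

\noindent Until the end of Proposition 2.10, fix a convex scheme with $k$ variables for these data. Suppose that its output lies in $\R^2$ and is within $\varepsilon$ of $u(p)$, for every $p\in B$ and every run with weights $c(p)$.

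If the scheme continues after a list $h$ of answers, let $f_h(p)$ be minus the optimal value of the next stage at $c(p)$. This function is finite and convex on a neighbourhood of $B$.

\head{Definition 2.6.} We define \textit{positions} $(h,Q)$ and \textit{admissible functions} recursively. The empty list with $Q=B$ is a position. Let $(h,Q)$ be a position at which the scheme continues. A function equal on $Q$ to a positive multiple of $f_h$ plus an affine function, and to $+\infty$ outside $Q$, is admissible. Let $Z$ be the set of minimizers of such a function, and let $v$ be an answer of the stage at a relative interior point of $Z$. Then $((h,v),Z)$ is a position.

\medskip
All the sets $Q$ are compact and convex. The subspace in the next statement is obtained as in \cite{RA,FFW}.

\head{Proposition 2.7.} Let $\varphi\geq0$ be admissible with $\varphi(p_0)=0$, and let $Z=\{\varphi=0\}$.

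\begin{enumerate}
\item[(i)] Either $|u(p)-u(p_0)|\leq2\varepsilon$ on $Z$, or there is an admissible $\psi\geq0$, belonging to the next stage, with domain $Z$ and $\psi(p_0)=0$.
\item[(ii)] If $|p_0|<1$, there is a subspace $D\subseteq\R^N$ of codimension at most $k$ such that $\varphi(p)=0$ and $|u(p)-u(p_0)|\leq2\varepsilon$ for all $p\in(p_0+D)\cap B$.
\end{enumerate}

\head{Proof.} We show by induction that every position $(h,Q)$ has two properties. First, $h$ is a possible list of answers for every $p\in Q$. Second, if $p\in Q$ and $|p|<1$, then $(p+D)\cap B\subseteq Q$ for a subspace $D$ whose codimension is at most the number of variables used in $h$.

Consider the passage from $(h,Q)$ to $((h,v),Z)$, through a stage with $l$ variables. The function $f_h$ is affine on $Z$. So the amount by which $v$ fails to minimize (1.1) is a nonnegative affine function on $Z$. It vanishes at a relative interior point, and hence on all of $Z$. This is the first property.

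Now let $p\in Z$ and $|p|<1$. The functions $\ell_i$ have a common domain, so the sum rule for subdifferentials \cite[Theorem 23.8]{Ro} gives $y_i\in\partial\ell_i(v)$ with $y_0+\sum_ic_i(p)y_i=0$. For these fixed $y_i$, this equation defines an affine subspace $p+D'$ of codimension at most $l$. On $(p+D')\cap B$ the point $v$ stays optimal, so $f_h$ is affine there. Thus the admissible function defining $Z$ is affine on $(p+(D\cap D'))\cap B$ and has a minimum at the relative interior point $p$. It is therefore constant on this set, which is the second property.

To prove (i), pass to a position with set $Z$. If the scheme stops there, one output is within $\varepsilon$ of $u(p)$ for all $p\in Z$. Otherwise, subtract from the next function $f_{(h,v)}$ a supporting affine function at $p_0$, and restrict it to $Z$. To prove (ii), repeat this until the scheme stops, and use the two properties of the last position. $\square$

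\head{Definition 2.8.} A \textit{cell} with centre $p_0$ and radius $\rho$ is a set
\begin{equation*}
S=\{p\in B:\ \varphi(p)\leq1,\ |P_{u(p_0)}(p-p_0)|\leq\rho\}
\end{equation*}
that contains a point with $|P_{u(p_0)}(p-p_0)|=\rho$. Here $\varphi\geq0$ is admissible and $\varphi(p_0)=0$.

\medskip
The next proposition is the main step.

\head{Proposition 2.9.} Suppose that $4\varepsilon\leq\rho_m$. Let $1\leq j\leq m$, and let $S$ be a cell with centre $p_0$ and radius $\rho_{j-1}$. Put $u_0=u(p_0)$ and $r=r_j$. There are cells $S_1,\dots,S_M\subseteq S$ of radius $\rho_j$, with centres within $3R$ of $p_0$, and vectors $\lambda_1,\dots,\lambda_M\in\R^N$ with mean $\nu$, such that:

\begin{enumerate}
\item[(i)] $|\lambda_i|\leq C/R$, and $|\ip{\lambda_i}{p-p'}|\leq CR^8$ for all $p,p'\in S_i$;
\item[(ii)] $|\ip{\nu}{q}|\leq Cr^{-1}\max_{|u-u_0|\leq8r}|V_q(u)-V_q(u_0)|$ for all $q\in\R^N$;
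\item[(iii)] $|\ip{\nu}{e(j,u_0)}|\geq\kappa\omega a/4$.
\end{enumerate}

\head{Proof.} Let $\varphi$ be the function defining $S$. Write $P=P_{u_0}$ and $X(p)=P(p-p_0)/r$.

\step{Step 1: normalization.} For admissible $\psi$ put
\begin{equation*}
\Psi(\psi)=\min\Bigl\{\psi(p)+\frac{|p-p_0|^2}{2R^2}:\ p\in B,\ |X(p)|=1\Bigr\}.
\end{equation*}
We find an admissible $\psi$ with
\begin{equation}
\psi\geq R^{-2}\varphi,\qquad\psi(p_0)=0,\qquad1\leq\Psi(\psi)\leq2. \tag{2.9}
\end{equation}
Moving the fraction $R^2$ of the way from $p_0$ to the point required in Definition 2.8 shows that $\Psi(R^{-2}\varphi)\leq1+2R^2\leq2$. The function $t\mapsto\Psi(t\varphi)$ is continuous and nondecreasing. If it is at least $1$ for some $t\geq R^{-2}$, a multiple of $\varphi$ satisfies (2.9).

Otherwise, by compactness, $\{\varphi=0\}$ contains a point $p$ with $|X(p)|=1$ and $|p-p_0|^2\leq2R^2$. By (2.8), $|u(p)-u_0|\geq r/2>2\varepsilon$. Proposition 2.7(i) then gives a function of the next stage with domain $\{\varphi=0\}$. All its positive multiples dominate $R^{-2}\varphi$, and the small ones have $\Psi\leq2$. We repeat the argument with this function. A run has at most $k$ stages, so we eventually obtain (2.9).

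\step{Step 2: a loop of subgradients.} For $\gamma\in\R^2$, let $p(\gamma)$ minimize
\begin{equation*}
\psi(p)+\frac{|p-p_0|^2}{2R^2}+\frac12|X(p)-\gamma|^2 .
\end{equation*}
Then $p(0)=p_0$. Put $x(\gamma)=X(p(\gamma))$ and $\xi(\gamma)=\gamma-x(\gamma)$. By (2.9), Proposition 2.4 applies to these maps, with
\begin{equation*}
\Phi(x)=\inf\{\psi(p)+|p-p_0|^2/(2R^2):\ X(p)=x\}.
\end{equation*}
The optimality condition is
\begin{equation}
g(\gamma):=\frac{P^T\xi(\gamma)}{r}-\frac{p(\gamma)-p_0}{R^2}\in\partial\psi(p(\gamma)). \tag{2.10}
\end{equation}
Let $\Delta$ denote the increment between any two values of $\gamma$. Monotonicity of $\partial\psi$ gives
\begin{equation*}
0\leq\ip{\Delta g}{\Delta p}=\ip{\Delta\xi}{\Delta x}-|\Delta p|^2/R^2 .
\end{equation*}
Since $\Delta x+\Delta\xi=\Delta\gamma$, it follows that
\begin{equation}
|\Delta x|,\,|\Delta\xi|\leq|\Delta\gamma|,\qquad|\Delta p|\leq\tfrac R2|\Delta\gamma|,\qquad\ip{\Delta g}{\Delta p}\leq\tfrac14|\Delta\gamma|^2. \tag{2.11}
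\end{equation}

Take equally spaced points $\gamma_1,\dots,\gamma_M$ in positive order on $|\gamma|=4$, with $\gamma_{M+1}=\gamma_1$. Write $p_i,x_i,\xi_i,g_i$ for the values at $\gamma_i$, and $u_i=u(p_i)$. By (2.8) and (2.11), $|u_i-u_0|\leq8r$ and $|p_i-p_0|\leq2R$. Define
\begin{equation}
\lambda_i=M\bigl(g_{i+1}-g_i-r^{-1}P_{u_i}^T(\xi_{i+1}-\xi_i)\bigr). \tag{2.12}
\end{equation}
By (2.10),
\begin{equation*}
\lambda_i=Mr^{-1}(P-P_{u_i})^T(\xi_{i+1}-\xi_i)-MR^{-2}(p_{i+1}-p_i).
\end{equation*}
As $|\gamma_{i+1}-\gamma_i|\leq8\pi/M$, the bounds (2.5) and (2.11) give $|\lambda_i|\leq C/R$.

\step{Step 3: the mean.} The increments of $g$ and of $\xi$ sum to zero around the loop. Therefore
\begin{equation*}
\ip{\nu}{q}=-\frac1r\sum_{i=1}^M\ip{\xi_{i+1}-\xi_i}{V_q(u_i)-V_q(u_0)} .
\end{equation*}
Since $\sum_i|\xi_{i+1}-\xi_i|\leq8\pi$, this proves (ii).

Now take $q=e(j,u_0)$. By (2.6) and (2.7), the vector $-(V_q(u_i)-V_q(u_0))/(ar)$ is within $16\sigma$ of $(I+\kappa J)^{-1}x_i$. Replacing the sum by an integral, we obtain
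\begin{equation*}
\left|\frac{\ip{\nu}{q}}{a}-\frac1{1+\kappa^2}\oint\ip{x-\kappa Jx}{d\xi}\right|\leq128\pi\sigma+\frac{(8\pi)^2}{M}\leq\frac{\kappa\omega}4 .
\end{equation*}
By Proposition 2.4, the integral term has absolute value at least $\kappa\omega/2$. This proves (iii).

\step{Step 4: the smaller cells.} We use the inner product
\begin{equation*}
\ip{q}{q'}_*=R^{-2}\ip{q}{q'}+r^{-2}\ip{Pq}{Pq'}
\end{equation*}
and its norm $|\cdot|_*$. Let $\tau_i(p)=\psi(p_i)+\ip{g_i}{p-p_i}$, so that $\tau_i\leq\psi$. We have $|p_i-p_0|_*\leq C$, $|\ip{g_i}{q}|\leq C|q|_*$ and $0\leq\psi(p_i)\leq\ip{g_i}{p_i-p_0}$. Hence
\begin{equation}
|\tau_i(p)|\leq C(1+|p-p_0|_*). \tag{2.13}
\end{equation}
Fix $i$ and put $\bar\psi=\psi-(\tau_i+\tau_{i+1})/2$. Then
\begin{equation}
\bar\psi\geq\tfrac12|\tau_{i+1}-\tau_i|,\qquad\bar\psi(p_i)\leq\tfrac12\ip{g_{i+1}-g_i}{p_{i+1}-p_i}\leq CM^{-2}. \tag{2.14}
\end{equation}
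We pass from this approximate minimizer to an exact one, in the manner of Br\o ndsted and Rockafellar \cite{BR}. Let $\bar p$ minimize $\bar\psi(p)+|p-p_i|_*^2/(2M)$, and put $\bar u=u(\bar p)$. Then
\begin{equation}
\bar\psi(\bar p)\leq CM^{-2},\qquad|\bar p-p_i|_*\leq CM^{-1/2},\qquad|\bar u-u_i|\leq CrM^{-1/2}. \tag{2.15}
\end{equation}
The last bound uses (2.8) and $|P_{u_i}q|\leq|Pq|+8r|q|\leq Cr|q|_*$. In particular, $|\bar p-p_0|\leq3R$. By the optimality of $\bar p$, the admissible function
\begin{equation*}
\bar\varphi(p)=\bar\psi(p)-\bar\psi(\bar p)+M^{-1}\ip{\bar p-p_i}{p-\bar p}_*
\end{equation*}
is nonnegative, and it vanishes at $\bar p$. Define
\begin{equation*}
S_i=\{p\in B:\ M^2\bar\varphi(p)\leq1,\ |P_{\bar u}(p-\bar p)|\leq\rho_j\}.
\end{equation*}

We check that $S_i$ is a cell. Let $p'$ attain $\Psi(\psi)$. Then $\psi(p')\leq2$, $|p'-p_0|_*\leq C$ and $|u(p')-u_0|\geq r/2$. So one of $p_0,p'$, call it $\tilde p$, satisfies $|u(\tilde p)-\bar u|\geq r/4$. By (2.8), $|P_{\bar u}(\tilde p-\bar p)|\geq r/8$. By (2.13) and (2.15), $\bar\varphi(\tilde p)\leq C$. On the segment from $\bar p$ to $\tilde p$, the quantity $|P_{\bar u}(p-\bar p)|$ reaches $\rho_j=M^{-3}r$ after a fraction at most $8M^{-3}$ of the way. At that point $M^2\bar\varphi\leq C/M\leq1$, as required.

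\step{Step 5: thinness and inclusion.} Let $p\in S_i$. Since $|p-\bar p|\leq2$, the bounds (2.5) and (2.15) give
\begin{equation*}
|P_{u_i}(p-\bar p)|\leq CrM^{-1/2},\qquad|P(p-\bar p)|\leq Cr,\qquad|p-\bar p|_*\leq C/R .
\end{equation*}
The definition of $\bar\varphi$ now gives $\bar\psi(p)\leq CM^{-3/2}/R$. By (2.14),
\begin{equation*}
|\ip{g_{i+1}-g_i}{p-\bar p}|\leq2\bar\psi(p)+2\bar\psi(\bar p)\leq CM^{-3/2}/R .
\end{equation*}
Substituting in (2.12) yields $|\ip{\lambda_i}{p-\bar p}|\leq CM^{-1/2}/R=CR^8$, which completes (i).

Finally, (2.13) gives $\psi(p)\leq C/R$, so $\varphi(p)\leq CR\leq1$ by (2.9). Also $|P(p-p_0)|\leq Cr=CR^2\rho_{j-1}\leq\rho_{j-1}$. Thus $p\in S$. $\square$

\head{Proposition 2.10.} We have $\varepsilon>\rho_m/4=\frac14\rho_0(\beta k)^{-336k}$.

\head{Proof.} We use the following estimate twice. If $2l$ vectors have length at most $T$ and lie within $\delta$ of a subspace of dimension at most $l$, then the $2l$-dimensional volume of their parallelepiped is at most
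\begin{equation}
(2T\delta)^l. \tag{2.16}
\end{equation}
Indeed, the squares of the $l$ largest singular values of their matrix sum to at most $2lT^2$, and the squares of the other $l$ sum to at most $2l\delta^2$. The inequality of arithmetic and geometric means gives (2.16).

Suppose that $4\varepsilon\leq\rho_m$. The scheme has a first stage, since by (2.8) the constant field moves $u$ by at least $\rho_0/2>2\varepsilon$. Subtract from $f_\emptyset$ a supporting affine function at $0$, and scale the result to be at most $1$ on $B$. This gives a cell $S^0$ with centre $0$ and radius $\rho_0$. The point required in Definition 2.8 is the basis vector of the constant field.

For $j=1,\dots,m$, apply Proposition 2.9 to $S^{j-1}$. Write $\nu^j$ for the mean and $e^j$ for the vector in part (iii). Among $\lambda_1,\dots,\lambda_M$, choose one that is farthest from the span of the vectors accepted in earlier rounds. Call it $\lambda^j$, and call its cell $S^j$. We \textit{accept} $\lambda^j$ if this distance is at least $R^3$. Otherwise the round is \textit{rejected}, and then the mean $\nu^j$ also lies within $R^3$ of the span. In both cases we continue with $S^j$.

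\step{Fewer than $2k$ rounds are accepted.} The centre $p^*$ of $S^m$ satisfies $|p^*|\leq3Rm\leq1/2$. By Proposition 2.7(ii), (2.8) and $4\varepsilon\leq\rho_m$, there is a subspace $D$ of codimension at most $k$ with $(p^*+D)\cap B\subseteq S^m$. So for every unit vector $q\in D$, the points $p^*\pm q/2$ lie in every $S^j$. By Proposition 2.9(i), each $\lambda^j$ is within $CR^8$ of $D^\perp$.

The first $2k$ accepted vectors would span a volume at least $R^{6k}$. By (2.16), this volume would be at most $(CR^7)^k$. That is impossible for small $R$.

\step{Fewer than $4k$ rounds are rejected.} The field $V_{e^l}$ is $a$-Lipschitz and is bounded by $Car_l$. With $\eta=R^{56}$, parts (ii) and (iii) of Proposition 2.9 give
\begin{equation*}
|\ip{\nu^j}{e^j}|\geq\kappa\omega a/4,\qquad|\ip{\nu^j}{e^l}|\leq Ca\min\{1,\eta^{l-j}\}.
\end{equation*}
Multiply the $(j,l)$ entry of the matrix $(\ip{\nu^j}{e^l})$ by $\eta^{(j-l)/2}$. This preserves all principal minors, and it makes the off-diagonal entries at most $Ca\eta^{|j-l|/2}$ in absolute value. By Gershgorin's theorem, all eigenvalues of every principal submatrix have modulus at least $\kappa\omega a/8$.

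The vectors $e^l/\sqrt2$ belong to different levels, so they are orthonormal. Hence any $4k$ of the $\nu^j$ span a volume at least $(\kappa\omega a/12)^{4k}$. The $\nu^j$ of the rejected rounds have length at most $C/R$ and lie within $R^3$ of a subspace of dimension less than $2k$. If there were $4k$ of them, (2.16) would give $(\kappa\omega a/12)^2\leq CR^2$. Since $a^2=\sigma^2/(24k)$ and $R=1/(\beta k)$, this fails for large $\beta$.

\medskip
There are $m=6k$ rounds, so we have a contradiction. $\square$

\head{Theorem 2.11.} Let $F:\R^d\to\R^d$ be continuously differentiable, $L$-Lipschitz and $\alpha$-strongly monotone, and let $\theta=\sqrt{1-\alpha^2/L^2}$.

\begin{enumerate}
\item[(i)] If $F$ is a gradient, then $E_F(k)=0$ for all $k\geq d$.
\item[(ii)] If $F$ is not a gradient, there is a constant $C$, depending only on $F$, such that
\begin{equation*}
(Ck)^{-Ck}\leq E_F(k)\leq\theta^{\lfloor k/d\rfloor}\quad\text{for all }k\geq1 .
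\end{equation*}
Consequently, for small $\varepsilon$, the least $k$ with $E_F(k)\leq\varepsilon$ satisfies
\begin{equation*}
\frac{\log(1/\varepsilon)}{C'\log\log(1/\varepsilon)}\leq k\leq d\left\lceil\frac{\log(1/\varepsilon)}{\log(1/\theta)}\right\rceil,
\end{equation*}
where $C'$ depends only on $F$.
\end{enumerate}

\head{Proof.} Part (i) is Example 2.2. The upper bound in (ii) is Proposition 2.3 for $k\geq d$, and it is trivial for $k<d$.

For the lower bound, take the data of Proposition 2.5, constructed with $k+1$ in place of $k$. Consider a convex scheme with $k$ variables, error $\varepsilon$ and output $\hat w$. If $\hat w\neq0$, add a stage with one variable that minimizes the strongly convex function
\begin{equation*}
t\mapsto\int_0^t\ip{F(s\hat w)}{\hat w}\,ds+H_c(t\hat w),
\end{equation*}
and put $w'=t\hat w$ at the minimizer. If $\hat w=0$, put $w'=0$. In both cases $w'$ satisfies (2.1) for all $v\in\R\hat w$.

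Let $c=c(p)$ with $p\in B$, and let $w=w(c)$. By Proposition 2.5(ii), $H_c$ is $C$-Lipschitz. Testing the inequalities for $w$ and $w'$ with $v=0$ gives $|w|,|w'|\leq C$. Let $\tilde w$ be the projection of $w$ on $\R\hat w$. Test the inequality for $w$ with $w'$, test the one for $w'$ with $\tilde w$, and add. This gives
\begin{equation*}
\alpha|w-w'|^2\leq\ip{F(w')}{\tilde w-w}+H_c(\tilde w)-H_c(w)\leq C\varepsilon .
\end{equation*}
So a scheme with $k+1$ variables outputs a point $\Pi w'$ within $C\sqrt\varepsilon+\rho_m/8$ of $u(p)$. Proposition 2.10 gives $C\sqrt\varepsilon>\rho_m/8$. Thus $\varepsilon\geq C^{-1}(\beta(k+1))^{-672(k+1)}$, which is the stated bound after enlarging $C$. $\square$

\head{Example 2.12.} In the plane, let $F(w)=w+tJw$. At $t=0$ this is the SVM, and two variables give its classifier exactly. For every $t\neq0$, however small, no fixed number of variables gives the classifier to arbitrary accuracy. $\square$

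\head{Example 2.13.} Let $F(x,y)=(x+y,\,y-x)$, and let the data lie on the coordinate axes, so that $H_c(x,y)=H_1(x)+H_2(y)$. Then (2.1) describes the saddle point of the zero-sum game
\begin{equation*}
\min_{x\in\R}\ \max_{y\in\R}\ \Bigl(\tfrac12x^2+H_1(x)+xy-\tfrac12y^2-H_2(y)\Bigr).
\end{equation*}
Here $A_s=I$, so the vectors $b_i$, and with them all the data of Proposition 2.5, can be taken on the axes. Each player's best response is a stage with one variable. Finding the equilibrium to relative accuracy $\varepsilon$ nevertheless requires $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ variables, even when every stage may combine the data of both players. $\square$

\head{Conclusion.} A generalized support vector machine with a continuously differentiable, strongly monotone Lipschitz operator can be replaced by convex loss minimization of bounded size if and only if its operator is a gradient. This is true for exact replacement and for replacement to arbitrary accuracy. For every other such operator, the iteration (2.2) uses the least possible number of variables, up to a factor $O(\log\log(1/\varepsilon))$ whose constant depends on $F$. We have not removed this factor, determined the joint dependence on $d$ and $\varepsilon$, or treated randomized schemes.

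\begin{thebibliography}{99}

\bibitem{BR} A. Br\o ndsted and R. T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605--611.

\bibitem{CV} C. Cortes and V. Vapnik, Support-vector networks, Machine Learning 20 (1995), 273--297.

\bibitem{DFZ} T. Dimitriadis, T. Fissler and J. Ziegel, The efficiency gap, arXiv:2010.14146.

\bibitem{FFW} J. Finocchiaro, R. Frongillo and B. Waggoner, Unifying lower bounds on prediction dimension of consistent convex surrogates, arXiv:2102.08218.

\bibitem{FZ} T. Fissler and J. Ziegel, Higher order elicitability and Osband's principle, Ann. Statist. 44 (2016), 1680--1707.

\bibitem{FK} R. Frongillo and I. A. Kash, Elicitation complexity of statistical properties, Biometrika 108 (2021); arXiv:1506.07212.

\bibitem{Fu} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Programming 53 (1992), 99--110.

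\bibitem{Jia} J. Jia, An unbounded gap between identification and identifiable elicitation: central moments, arXiv:2610.24009.

\bibitem{JN} A. Juditsky and A. Nemirovski, Signal recovery by stochastic optimization, Autom. Remote Control 80 (2019), 1878--1893.

\bibitem{Mo} J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273--299.

\bibitem{NY} A. Nemirovsky and D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

\bibitem{QSN} X. Qi, S. Silvestrov and T. Nazir, Linear classification of data with support vector machines and generalized support vector machines, arXiv preprint, June 2016.

\bibitem{RA} H. G. Ramaswamy and S. Agarwal, Convex calibration dimension for multiclass loss matrices, J. Mach. Learn. Res. 17 (2016).

\bibitem{Ro} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{XCX} C. Xu, X. Cheng and Y. Xie, An alternative approach to train neural networks using monotone variational inequality, arXiv:2202.08876.

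\end{thebibliography}

\end{document}
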